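# The Information Cost of Chain-of-Thought and How Hidden Noise Collapses It

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the length of chain-of-thought (CoT) have been attributed to an information bottleneck: a task needs many bits, and a token holds few. Their proofs count transcripts, and leave open whether a long CoT must carry much Shannon information about its prompt. We answer this for constant-depth, constant-precision transformers with any polynomial number of steps. For sampled tokens and for latent CoT, we prove a reverse log-Sobolev inequality: the mutual information between a uniform prompt and the CoT agrees, up to polylogarithmic factors, with the number of prompt bits to which the CoT is sensitive. In particular, computing parity reveals $n/\mathsf{polylog}(n)$ bits. We then show that moving the noise one layer into the network changes the answer exponentially. If random bits enter before the last feed-forward layer and each step writes $b$ bits, the information cost of parity is $\frac12\log_2(n/b)\pm O(\log\log n)$.

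## 1 Introduction

A transformer of constant depth and precision needs a long CoT for some very simple tasks. Anonymous (n.d.) proves that the parity of $n$ bits takes $n/\mathsf{polylog}(n)$ tokens, whereas latent CoT of dimension $d$ takes $O(n/d+\log n)$ steps. That paper explains the gap by an *information bottleneck*: information accumulates in the transcript more slowly through tokens than through vectors.

This explanation supposes that about $n$ bits of information have to accumulate. The proof establishes only that the transcript must have room for them. It sums over all $|\mathcal V|^T$ transcripts of length $T$, and gives no constraint once $T\ge n$.

**Information Cost of CoT.** *If the CoT may have any polynomial length, how much must it reveal about the prompt?* We measure this by the mutual information $I(X;Z)$ between the prompt $X$ and the whole CoT $Z$. This is the quantity minimized in the information bottleneck method of Tishby et al. (1999). Filler tokens and tokens predictable from earlier ones cost nothing, and a sampled token can cost a tiny fraction of a bit.

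Information can be far below length. Consider a reasoner who repeatedly picks a secret random index $i$ and writes $x_i$. After $O(n^3)$ steps the transcript determines the Hamming weight of $x$ with high probability, and hence its parity. It reveals nothing else, so its cost is $\frac12\log n+O(1)$ bits.

**The Location of the Noise Matters.** We show that no sampling rule applied to the weights of individual tokens can imitate this reasoner. A transformer with random bits inside its forward pass can imitate it, and in that setting the strategy is optimal, including the constant $\frac12$.

### 1.1 Our Contributions

Throughout, a transformer has constant depth and precision. Its width, vocabulary size and number of steps are arbitrary polynomials in $n$.

**Lower Bound for CoT Information.** Let $P_x$ be the law of the CoT on prompt $x$, let $x^{\oplus i}$ be $x$ with bit $i$ flipped, and let $h$ be Hellinger distance. Define the *Hellinger sensitivity* by
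$$HS=\sum_{i=1}^n\mathbb E_x\, h^2(P_x,P_{x^{\oplus i}}),$$
with $x$ uniform. For a deterministic CoT, this is the expected number of bit flips that change the transcript.

**Theorem 1.1.** *Let $X$ be uniform. Let $Z$ be a token CoT, decoded greedily or sampled at any temperature, or a latent CoT, possibly with independent noise on each written coordinate.*

- *$(\ln 2)\,I(X;Z)\le HS\le \mathsf{polylog}(n)\cdot I(X;Z)+1/\mathsf{poly}(n)$.*
- *If $Y$ is the parity of $X$, then $I(Y;Z)\le \frac{\mathsf{polylog}(n)}{n}\, I(X;Z)+1/\mathsf{poly}(n)$.*

The inequality $(\ln2)I(X;Z)\le HS$ is the classical log-Sobolev inequality and holds for every channel. Our contribution is its converse. The second item determines the information bottleneck curve of parity: it is linear with slope $\widetilde\Theta(1/n)$, whereas an unrestricted encoder attains slope $1$. We also obtain nearly linear information bounds for majority and for the Game of Life task of Anonymous (n.d.).

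**The Effect of Hidden Noise.** Now let fresh random bits be added to the residual stream just before the last feed-forward layer. They are not written down, and later steps cannot attend to them.

**Theorem 1.2.** *Suppose such a transformer writes $b$ bits per step, where $1\le b\le n$, and let $X$ be uniform.*

- *It can compute parity with error $2^{-n}$ and $I(X;Z)\le\frac12\log(n/b)+O(1)$.*
- *If it predicts parity with probability $(1+\delta)/2$, then $I(X;Z)\ge\frac\delta2\log(n/b)-O(\log\log n)$.*

Noise that enters early enough to stay in the key-value cache acts as a one-time pad (Remark B.2). Altogether, the cost of computing parity with error $2^{-n}$ is as follows.

| Where randomness enters | Bits revealed |
|---|---|
| Nowhere, or at the output | $\widetilde\Theta(n)$, at every bandwidth |
| Inside the forward pass, not cached | $\frac12\log(n/b)\pm O(\log\log n)$ |
| Inside the forward pass, cached | $1$ |

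The restriction to constant precision matters. With logarithmic precision, parity needs no CoT.

### 1.2 Additional Related Works

**Lower Bounds on CoT Length.** The closest work is Anonymous (n.d.), whose Corollary 4.3 gives $T=\widetilde\Omega(AS(f))$ for greedy decoding, where $AS$ is average sensitivity. Since $I(X;Z)\le T\log|\mathcal V|$, our Corollary 3.6 implies this bound. Length bounds are also known for hard attention (Bavandpour et al., 2025) and bounded attention bandwidth (Tomlinson et al., 2026). None of these bounds constrains the information in a long CoT.

**Information-Theoretic Views of CoT.** Zou et al. (2026) interpret the training of latent CoT as a conditional information bottleneck problem. Anwar et al. (2026) relate monitorability to mutual information. Karchmer (2026) studies CoT that hides its content from computationally bounded observers. We ask what the architecture forces a CoT to reveal to an unbounded observer.

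**Sensitivity of Shallow Circuits.** Boppana (1997) bounded the average sensitivity of $\mathsf{AC}^0$, and Traxler (2009) gave a density-dependent bound for CNFs. For deterministic CoT, Theorem 1.1 follows quickly from the tail bounds of Håstad (2014) and Tal (2017). Sampling is the difficult case. Fixing the sampler's seed can greatly increase the information, and a low-information CoT need not be compressible to a short one (Remark 3.7).

**Information Complexity.** Information cost and its analysis through Hellinger distance come from communication complexity (Chakrabarti et al., 2001; Bar-Yossef et al., 2004). Our sampled model extends noisy decision trees (Ben-David & Blais, 2020; Girish et al., 2021) from queries of bits to queries of circuits. For a computationally unbounded sender, private coins save only a logarithmic additive term in information (Braverman & Garg, 2014). Theorems 1.1 and 1.2 show an exponential saving for a transformer.

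## 2 Preliminary

Logarithms are base 2, and information is measured in bits. We write $\chi(x)=(-1)^{\sum_i x_i}$. For $f$ with any range, $AS(f)=\sum_i\Pr_x[f(x)\ne f(x^{\oplus i})]$.

**Information theory.** For distributions $p,q$, let $h^2(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2=1-\sum_v\sqrt{p(v)q(v)}$. This function is jointly convex, and
$$h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad 2h^2(p,q)\le \mathrm{KL}(p\|q).\tag{1}$$
The Donsker–Varadhan inequality states that for every real function $G$,
$$\mathbb E_p\,G\le \mathrm{KL}(p\|q)+\log\mathbb E_q\,2^G.\tag{2}$$
Taking $G=\mathbf 1_B\log(1/q(B))$ for an event $B$ gives
$$p(B)\le(\mathrm{KL}(p\|q)+1)/\log(1/q(B)).\tag{3}$$
The log-Sobolev inequality of Gross (1975) states that $\mathrm{Ent}[g^2]\le\frac12\sum_i\mathbb E_x(g(x)-g(x^{\oplus i}))^2$, with entropy in nats. Summing it over the functions $g(x)=\sqrt{P_x(z)}$ gives, for any channel and uniform $X$,
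$$(\ln2)\,I(X;Z)\le HS.\tag{4}$$

**Transformers and circuits.** We use the finite-precision decoder of Li et al. (2024), in which every arithmetic operation is rounded. Circuits have unbounded fan-in AND and OR gates, with negations at the inputs.

**Theorem 2.1** (Li et al., 2024, Theorem 3.1 and its proof)**.** *For a transformer of constant depth and precision and polynomial width and context length, each bit of each activation is computed from the input embeddings by a circuit of constant depth and polynomial size.*

An *$\varepsilon$-random restriction* leaves each variable free independently with probability $\varepsilon$ and fixes the others uniformly. We write $\mathrm{DT}$ for decision tree depth.

**Theorem 2.2** (Håstad, 2014; Rossman, 2019; see Harsha et al., 2023, Theorem 1.1)**.** *For $\Delta,M\ge2$ there is $1\le\lambda=O_\Delta((\log M)^{\Delta-1})$ such that, for every $f$ with a circuit of depth $\Delta$ and size $M$, an $\varepsilon$-random restriction $\rho$ satisfies $\Pr[\mathrm{DT}(f|_\rho)\ge t]\le(\varepsilon\lambda)^t$ for all integers $t\ge0$.*

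**Theorem 2.3** (Aspnes et al., 1994)**.** *If a real polynomial of degree $D<m$ has no zero on $\{0,1\}^m$, its sign differs from $\chi$ on at least $\sum_{i\le(m-D-1)/2}\binom mi$ points.*

Let $A$ have degree at most $D$ and let $u\in\mathbb R$. Applying Theorem 2.3 to $\pm(A-u')$, with $u'$ slightly above $u$, gives
$$\big|\mathbb E_x\,\chi(x)\mathbf 1[A(x)>u]\big|=O\big((D+1)/\sqrt m\big).\tag{5}$$

**Definition 2.4** (Sampled chain)**.** *A sampled $(\Delta,M)$-chain on $\{0,1\}^n$ writes $T$ symbols from an alphabet $\mathcal V$, where $n,T,|\mathcal V|\le M$ and $\Delta,M\ge2$. After history $\tau$, it writes $v$ with probability*
$$p_{\tau,x}(v)=\frac{w_{\tau,v}(x)}{\sum_{u}w_{\tau,u}(x)}.$$
*The weights are nonnegative reals with positive sum. Each function $w_{\tau,v}$ takes at most $M$ values, and each of its level sets has a circuit of depth $\Delta$ and size $M$.*

By Theorem 2.1, every CoT in Theorem 1.1 is a sampled $(O(1),\mathsf{poly}(n))$-chain:

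- For greedy decoding, the weight indicates the chosen token.
- For sampling, the weight is the exponential of the scaled logit. The normalization may use exact arithmetic.
- For latent CoT, each written coordinate is one symbol. The weight of $v$ is the probability that the noisy coordinate rounds to $v$, which depends on one activation.

## 3 Information Lower Bound for Sampled and Latent CoT

**Theorem 3.1.** *Let $Z$ be a sampled $(\Delta,M)$-chain, and let the prompt $X$ have any distribution $\mu$. Then*
$$\sum_x\sum_{i=1}^n\min\{\mu(x),\mu(x^{\oplus i})\}\,h^2(P_x,P_{x^{\oplus i}})\le\Lambda\cdot\Big(n-H(X\mid Z)+\frac1M\Big),$$
*where $\Lambda=O_\Delta((\log M)^{\Delta+3})$. For uniform $X$, this reads $HS\le\Lambda\,(I(X;Z)+1/M)$.*

The exponent is optimal to within an additive $4$. A depth-$\Delta$ step can add $\Omega_\Delta((\log M)^{\Delta-1})$ new bits to a running parity, which increases $HS$ by that amount and costs one bit.

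The idea of the proof is to attach to each step a random *sketch* of its next-symbol distribution. The sketch is usually blank if the step reveals little. It still distinguishes two prompts at a rate proportional to their squared Hellinger distance. Hence a long CoT with little information has a sparse sequence of sketches, and we can sum over sparse sequences in place of transcripts. The next two lemmas are proved in Appendix A.

**Lemma 3.2** (Sketching one step)**.** *Fix a history $\tau$ and a distribution $q$ on $\mathcal V$, and write $p_x=p_{\tau,x}$. There is a random function $\sigma:\{0,1\}^n\to\mathcal V\cup\{\bot\}$ such that, for all $x,x'$:*

1. *$\Pr[\sigma(x)\ne\bot]\le9\,h^2(p_x,q)$;*
2. *$\Pr[\sigma(x)\ne\sigma(x')]\ge h^2(p_x,p_{x'})/700$;*
3. *every level set of $\sigma$ has a circuit of depth $\Delta+3$ and size $M^{O(1)}$ whose top gate is an AND.*

Let $q_\tau$ be the law of the next symbol given history $\tau$ when $X\sim\mu$. Choose it arbitrarily if $\tau$ has probability zero. For each $\tau$, draw a sketch $\sigma_\tau$ with $q=q_\tau$, independently of the other sketches and of $(X,Z)$. For $z\in\mathcal V^T$, define
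$$F_z(x)=\big(\sigma_{z_{<1}}(x),\dots,\sigma_{z_{<T}}(x)\big),$$
$$\pi(x,x')=\Pr_{z\sim P_x,\ \sigma}\big[F_z(x)\ne\bot^T\text{ and }F_z(x)\ne F_z(x')\big].$$

**Lemma 3.3** (Sketching the chain)**.** *For all $x,x'$, we have $h^2(P_x,P_{x'})\le7003\,\big(\pi(x,x')+\pi(x',x)\big)$.*

We also need a standard consequence of Theorem 2.2. Let $s_f(x)$ be the number of $i$ with $f(x^{\oplus i})\ne f(x)$.

**Lemma 3.4.** *For $f$ and $\lambda$ as in Theorem 2.2 and uniform $x$, we have $\mathbb E_x\,2^{s_f(x)/(4\lambda)}\le2$.*

*Proof.* Put $\varepsilon=1/(4\lambda)$. Let $R$ contain each coordinate independently with probability $\varepsilon$, and let $\rho$ fix the other coordinates as in $x$. The number of sensitive coordinates of $x$ in $R$ is at most $\mathrm{DT}(f|_\rho)$. Therefore
$$\mathbb E_x(1+\varepsilon)^{s_f(x)}\le\mathbb E\,2^{\mathrm{DT}(f|_\rho)}\le\sum_{t\ge0}2^t4^{-t}=2.$$
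Finally, $2^\varepsilon\le1+\varepsilon$. □

*Proof of Theorem 3.1.* Let $K=n-H(X\mid Z)$. Then $K\ge I(X;Z)$, and $K$ is the divergence of the law of $(X,Z)$ from the product of the uniform distribution and the law of $Z$.

Let $k(x,z)$ be the number of non-blank entries of $F_z(x)$. Let $s(x,z)=s_{F_z}(x)$ if $k(x,z)\ge1$, and $s(x,z)=0$ otherwise. By Lemma 3.3 and the symmetry between $x$ and $x^{\oplus i}$, the left side of the theorem is at most
$$14006\sum_x\mu(x)\sum_i\pi(x,x^{\oplus i})=14006\;\mathbb E\,s(X,Z).\tag{6}$$

By Lemma 3.2(1), inequality (1) and the chain rule for mutual information,
$$\mathbb E\,k(X,Z)\le\frac92\sum_t\mathbb E\,\mathrm{KL}\big(p_{Z_{<t},X}\,\|\,q_{Z_{<t}}\big)=\frac92I(X;Z)\le\frac92K.\tag{7}$$

Now fix $z$ and all the sketches. By Lemma 3.2(3), each function $f_a=\mathbf 1[F_z=a]$ has depth $\Delta+3$ and size $M^{O(1)}$. So Lemma 3.4 applies to it with $\lambda=O_\Delta((\log M)^{\Delta+2})$. If $F_z(x)=a$, then $s_{F_z}(x)=s_{f_a}(x)$. Define
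$$G(x,z)=\frac{s(x,z)}{4\lambda}-5k(x,z)\log M.$$
We have $G=0$ when $k=0$, and at most $M^{2k}$ strings $a$ have exactly $k$ non-blank entries. Hence, for uniform $x$,
$$\mathbb E_x\,2^{G(x,z)}\le1+\sum_{k\ge1}2M^{2k}M^{-5k}\le2^{1/M}.$$
Apply (2) for each fixed choice of sketches, and average. This gives $\mathbb E\,G(X,Z)\le K+1/M$. With (7), we obtain
$$\mathbb E\,s(X,Z)\le4\lambda\,\big(K+1/M+23K\log M\big).$$
Substituting into (6) proves the theorem. □

In the rest of this section, $\Delta=O(1)$ and $M=\mathsf{poly}(n)$, so $\Lambda=\mathsf{polylog}(n)$. Theorem 3.1 and (4) give the first item of Theorem 1.1. The next corollary gives the second.

**Corollary 3.5.** *For uniform $X$ with parity $Y$, we have $I(Y;Z)\le\frac{\Lambda}{n\ln2}\,(I(X;Z)+1/M)$.*

*Proof.* Let $P^0,P^1$ be the laws of $Z$ given $Y=0$ and $Y=1$. Inequality (4) on a one-bit input gives $(\ln2)I(Y;Z)\le h^2(P^0,P^1)$. Flipping bit $i$ matches even inputs with odd inputs, so convexity gives $h^2(P^0,P^1)\le\mathbb E_xh^2(P_x,P_{x^{\oplus i}})$. Average over $i$ and apply Theorem 3.1. □

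This is tight along the whole curve, up to the factor $\Lambda$. A chain that writes all prefix parities with probability $\delta$, and blanks otherwise, has $I(Y;Z)=\delta$ and $I(X;Z)=\delta n$.

Say that a chain *computes* $f$ if, on every prompt $x$, a fixed function of $Z$ equals $f(x)$ with probability at least $2/3$.

**Corollary 3.6.** *Suppose a sampled chain computes $f$.*

1. *For uniform $X$, $I(X;Z)\ge AS(f)/(18\Lambda)-1/M$.*
2. *If $f$ is the number of live cells after a fixed number $k\ge1$ of Game of Life generations on a square board with $n$ cells, then $I(X;Z)=\widetilde\Omega(n)$ for a uniform board.*
3. *If $f$ is majority, $n$ is odd, and $X$ is uniform on the two middle layers of the cube, then $I(X;Z)=\widetilde\Omega(n)$.*

*Proof.* If $f(x)\ne f(x')$, then $\mathrm{TV}(P_x,P_{x'})\ge1/3$, so $h^2(P_x,P_{x'})\ge1/18$. This gives item 1.

For item 2, take a cell $c$ at $\ell_\infty$-distance more than $2k$ from the boundary. With probability at least $2^{-(4k+1)^2}$, the live cells within distance $2k$ of $c$, apart from $c$, are exactly its left and right neighbors. This pattern vanishes if $c$ is dead and is a three-cell blinker if $c$ is alive. For $k$ generations, cells within distance $k$ of $c$ evolve as in the isolated pattern, and the other cells do not depend on $c$. So flipping $c$ changes the count by $3$, and $AS(f)=\Omega(n)$.

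For item 3, each point has $(n+1)/2$ neighbors in the other middle layer. The left side of Theorem 3.1 is therefore at least $n/36$, while $n-H(X\mid Z)\le I(X;Z)+\log(n+1)$. □

**Remark 3.7** (Low information does not imply a short CoT)**.** We use an example in the spirit of Gavinsky et al. (2019). Let $Z_i=x_i$ with probability $\frac12+\frac1{2\sqrt n}$, independently for each $i$. For uniform $X$, this chain has $I(X;Z)\le1$ and $\sum_i\mathbb E(-1)^{X_i+Z_i}=\sqrt n$.

Suppose $Z$ is obtained by post-processing a sampled chain of length $T'$. Implement that chain's sampling by the exponential race of Appendix A, and fix all the randomness. The result is a deterministic $(\Delta+3,M^{O(1)})$-chain. Its correlation sum is at most its $HS$, since inputs $x,x^{\oplus i}$ with the same transcript cancel in term $i$. Theorem 3.1 bounds this by $\widetilde O(T')$, so $T'=\widetilde\Omega(\sqrt n)$.

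## 4 Tight Bounds Under Hidden Noise

A *hidden-noise chain of bandwidth $b$* writes $Z_t=C_{Z_{<t},r_t}(x)\in\{0,1\}^b$ for $t\le T=\mathsf{poly}(n)$. The seeds $r_t$ are independent and are not part of $Z$. All the circuits $C_{\tau,r}$ have depth $O(1)$ and size $\mathsf{poly}(n)$. By Theorem 2.1, this covers the transformers of Theorem 1.2, as well as any other internal noise that affects later steps only through $Z$.

**Theorem 4.1.** *Let $X$ be uniform and $1\le b\le n$.*

- *If $Z$ is a hidden-noise chain of bandwidth $b$ and $\mathbb E[\chi(X)a(Z)]\ge\delta\ge0$ for some $\pm1$-valued function $a$, then $I(X;Z)\ge\frac\delta2\log(n/b)-O(\log\log n)$.*
- *A transformer of bandwidth $b$, with independent uniform bits added before its last feed-forward layer, computes parity with error at most $2^{-n}$ on every input and has $I(X;Z)\le\frac12\log(n/b)+O(1)$.*

We prove the lower bound here. The construction and the proofs of two lemmas are in Appendix B. The plan is to show that, on a random subcube of dimension about $n/b$, the log-likelihood of a transcript is close to a polynomial of polylogarithmic degree. By (5), such a likelihood can correlate with parity only if it has high peaks, and high peaks cost information.

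We may assume that $n$ is large, that $I(X;Z)\le\log n$, and that $n/b$ exceeds a sufficiently large fixed power of $\log n$. Otherwise there is nothing to prove.

Put $\ell=\lceil\log^3n\rceil$, and let $\lambda$ be given by Theorem 2.2 for the output bits of the circuits $C_{\tau,r}$. Let $R_1$ contain each coordinate independently with probability $1/(2\lambda)$. Let $R$ contain each element of $R_1$ independently with probability $1/(6b)$. Write $\rho=(R_1,R,X_{[n]\setminus R})$. Given $\rho$, the prompt is uniform on a subcube, which we identify with $\{0,1\}^R$.

A *conical junta* is a nonnegative combination of indicators of subcubes of codimension at most $\ell$. Call it *tame* if all its values lie in $[1,2^{3\ell}]$.

**Lemma 4.2** (Restricted likelihoods)**.** *For each $\rho$ and $z$, there is a function $x\mapsto\widehat P_x(z)$ on $\{0,1\}^R$ that is a nonnegative constant times a product of $T$ tame conical juntas, such that*
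$$\mathbb E_{\rho,x}\sum_z\big|\widehat P_x(z)-P_x(z)\big|=O(1/\log^2n).$$

**Lemma 4.3** (Logarithm of a conical junta)**.** *For each tame conical junta $g$, there is a random polynomial $A$ of degree $O(\ell^3)$ such that $\Pr\big[|A(x)-\ln g(x)|>2^{-\ell}\big]\le2^{-\ell}$ for every $x$.*

*Proof of Theorem 4.1, lower bound.* Let $m_0=n/(24\lambda b)$. By a Chernoff bound, $|R|\ge m_0$ except with probability $1/n$. Fix such a $\rho$, a transcript $z$, and a number $u\ge0$.

Write $\widehat P_x(z)=c\prod_tg_t(x)$, and let $A$ be the sum of the polynomials that Lemma 4.3 provides for the $g_t$. The map $y\mapsto\min\{ce^y,u\}$ is $u$-Lipschitz and takes values in $[0,u]$. Hence, for each $x$,
$$\mathbb E_A\big|\min\{ce^{A(x)},u\}-\min\{\widehat P_x(z),u\}\big|\le2uT2^{-\ell}.$$
Also, $\min\{ce^{A},u\}=\int_0^u\mathbf 1[ce^{A}>y]\,dy$, and (5) applies to each integrand. Therefore
$$\big|\mathbb E_x\,\chi(x)\min\{\widehat P_x(z),u\}\big|\le\gamma u,\qquad\gamma=C\ell^3/\sqrt{m_0},\tag{8}$$
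for a constant $C$.

Let $Q$ be the law of $Z$, and let $L(x,z)=P_x(z)/Q(z)$. Put $\theta=1/(\gamma\log n)$. Then $1\le\theta\le\sqrt n$ and $\log\theta=\frac12\log(n/b)-O(\log\log n)$. We start from
$$\delta\le\mathbb E_\rho\sum_za(z)\,\mathbb E_x\big[\chi(x)P_x(z)\big].$$
Replacing $P_x(z)$ by $\min\{P_x(z),\theta Q(z)\}$ changes the right side by at most $\Pr[L(X,Z)>\theta]$. Next we discard the restrictions with $|R|<m_0$, replace $P$ by $\widehat P$ using Lemma 4.2, and apply (8) with $u=\theta Q(z)$. This yields
$$\delta\le\Pr[L(X,Z)>\theta]+\gamma\theta+O(1/\log^2n)\le\Pr[L(X,Z)>\theta]+2/\log n.$$

Finally, $I(X;Z)=\mathbb E\log L(X,Z)$. The region $L<1$ contributes at least $-1$ to this expectation, because $y\log y\ge-1$. Thus
$$I(X;Z)\ge(\delta-2/\log n)\log\theta-1\ge\frac\delta2\log(n/b)-O(\log\log n).\qquad\square$$

## References

Anonymous. The information bottleneck of chain-of-thought and how latent CoT overcomes it. Manuscript under double-blind review, n.d.

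U. Anwar, T. Bakker, D. Kianfar, C. Pinneri, and C. Louizos. Analyzing and improving chain-of-thought monitorability through information theory. arXiv:2602.18297, 2026.

B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 2006.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

A. A. Bavandpour, X. Huang, M. Rofin, and M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*, 2025.

S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.

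M. Braverman and A. Garg. Public vs private coin in bounded-round information. *ICALP*, 2014.

A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. *FOCS*, 2001.

D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.

U. Girish, A. Tal, and K. Wu. Fourier growth of parity decision trees. *CCC*, 2021.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

P. Harsha, T. Molli, and A. Shankar. Criticality of AC⁰-formulae. *CCC*, 2023. arXiv:2212.08397.

J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 2014.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

A. Karchmer. Chains of unintelligible thought: Cryptographic foundations and agentic risks. arXiv:2612.00105, 2026.

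Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. arXiv:2402.12875, 2024.

B. Rossman. Criticality of regular formulas. *CCC*, 2019.

L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

A. Tal. Tight bounds on the Fourier spectrum of AC⁰. *CCC*, 2017.

N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. *Allerton*, 1999.

K. Tomlinson, T. Schnabel, A. Swaminathan, and J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.

P. Traxler. Variable influences in conjunctive normal forms. *SAT*, 2009.

J. Zou, Y. Xiong, and Y. Liu. Capabilities and fundamental limits of latent chain-of-thought. arXiv:2602.01148, 2026.

## A Missing Proofs from Section 3

A shallow circuit cannot compute the normalizer $\sum_vw_{\tau,v}(x)$, so the sketch uses only ratios of weights. It combines two standard tools: the Mazur map $s\mapsto s|s|$ from $\ell_2$ to $\ell_1$, and sampling by an exponential race.

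*Proof of Lemma 3.2.* We drop $\tau$ from the notation. Draw $u\sim q$. For each $v\in\mathcal V$, draw $y_v$ uniformly from $[-10,10]$ and $E_v$ from the exponential distribution with mean one. All draws are independent.

Put $r_x=p_x(u)/q(u)$. If $r_x>0$, define vectors $\phi(x),\psi(x)\in\mathbb R^{\mathcal V}$ by
$$\phi_v(x)=\sqrt{p_x(v)/r_x}-\sqrt{q(v)},\qquad\psi_v(x)=\phi_v(x)\,|\phi_v(x)|.$$
Say that $x$ *hits* $v$ if $y_v$ lies strictly between $0$ and $\psi_v(x)$. Say that $x$ raises an *alarm* if $r_x=0$ or $x$ hits some symbol.

The *winner* for $x$ is the symbol minimizing $E_v/w_v(x)$, with ties broken in a fixed order. It has law $p_x$, and the winners are independent of the alarms. Let $\sigma(x)$ be the winner if $x$ raises an alarm, and $\bot$ otherwise.

*Item 3.* Fix the draws. Since $p_x(v)/r_x=q(u)w_v(x)/w_u(x)$, whether $x$ hits $v$ is a predicate of two weights. So is the outcome of the race between two symbols. Any such predicate is an OR of at most $M^2$ ANDs of two level sets.

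The condition $\sigma(x)=\bot$ is an AND of such predicates. The condition $\sigma(x)=v$ is an AND of such predicates and of one OR of such predicates. Merging adjacent ORs gives depth $\Delta+3$.

*Item 1.* Write $\eta=h^2(p_x,q)$. We have $\mathbb E_u(\sqrt{r_x}-1)^2\le2\eta$. Call $u$ *typical* for $x$ if $|\sqrt{r_x}-1|\le1/2$. By Markov's inequality, this fails with probability at most $8\eta$. For typical $u$,
$$\|\psi(x)\|_1=\|\phi(x)\|_2^2\le\big(\sqrt{2\eta}+2|\sqrt{r_x}-1|\big)^2\le4\eta+8(\sqrt{r_x}-1)^2.$$
The right side has expectation at most $20\eta$. Given $u$, some symbol is hit with probability at most $\|\psi(x)\|_1/20$. So the alarm has probability at most $8\eta+\eta$.

*Item 2.* For distributions $p,p'$ and $\alpha,\beta\ge0$, projecting $\beta\sqrt{p'}$ onto the line through $\sqrt p$ shows that
$$\|\alpha\sqrt p-\beta\sqrt{p'}\|_2^2\ge\beta^2\big(1-(1-h^2(p,p'))^2\big)\ge\beta^2h^2(p,p').\tag{9}$$

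Suppose first that $h^2(p_x,q)>1/32$. If $r_x>0$, then (9) gives $\|\psi(x)\|_1>1/32$. The symbols are hit independently, with probabilities $\min\{|\psi_v(x)|,10\}/20$. So for every $u$, the alarm at $x$ has probability at least $1-e^{-1/640}\ge1/700$. Independently, the winners for $x$ and $x'$ differ with probability at least $\mathrm{TV}(p_x,p_{x'})\ge h^2(p_x,p_{x'})$. If both events occur, then $\sigma(x)\ne\sigma(x')$. The case $h^2(p_{x'},q)>1/32$ is symmetric.

In the remaining case, $u$ is typical for both prompts with probability at least $1/2$. Fix such a $u$. Then $r_x^{-1/2},r_{x'}^{-1/2}\in[2/3,2]$. Each $\phi$ is a difference of two nonnegative vectors of norms at most $2$ and $1$, so $\|\psi(x)\|_1,\|\psi(x')\|_1\le5$. The scalar inequality $(s-t)^2\le2\big|s|s|-t|t|\big|$ and (9) give
$$\|\psi(x)-\psi(x')\|_1\ge\tfrac12\|\phi(x)-\phi(x')\|_2^2\ge\tfrac29h^2(p_x,p_{x'}).$$
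A symbol $v$ is hit by exactly one of the prompts with probability $|\psi_v(x)-\psi_v(x')|/20$. Independently, with probability at least $1-10/20$, neither prompt hits any other symbol. These joint events are disjoint for different $v$, and each produces exactly one alarm. Hence
$$\Pr[\sigma(x)\ne\sigma(x')]\ge\tfrac12\cdot\tfrac1{40}\cdot\tfrac29\,h^2(p_x,p_{x'})=h^2(p_x,p_{x'})/360.\qquad\square$$

The next proof is a stopped form of the chain rule for Hellinger distance; compare Jayram (2009).

*Proof of Lemma 3.3.* Let $P(\tau)$ and $P'(\tau)$ be the probabilities of the prefix $\tau$ under $x$ and $x'$. Put
$$m(\tau)=\min\{P(\tau),P'(\tau)\},\quad d(\tau)=\tfrac12\big(\sqrt{P(\tau)}-\sqrt{P'(\tau)}\big)^2,\quad\eta_\tau=h^2(p_{\tau,x},p_{\tau,x'}).$$
Call $\tau$ *balanced* if $P(\tau)$ and $P'(\tau)$ are positive and within a factor $4$ of each other.

Fix the sketches. Call $\tau$ *open* if $|\tau|<T$ and every prefix $\tau'$ of $\tau$, including $\tau$ itself, is balanced and satisfies $\sigma_{\tau'}(x)=\sigma_{\tau'}(x')$. A *leaf* is a minimal history that is not open. Every transcript extends exactly one leaf. Since $\sum_v\sqrt{P(\tau v)P'(\tau v)}=(1-\eta_\tau)\sqrt{P(\tau)P'(\tau)}$, telescoping gives
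$$\sum_{\tau\text{ leaf}}d(\tau)=1-\sum_{\tau\text{ leaf}}\sqrt{P(\tau)P'(\tau)}=\sum_{\tau\text{ open}}\eta_\tau\sqrt{P(\tau)P'(\tau)}\le2\sum_{\tau\text{ open}}\eta_\tau m(\tau).$$

The transcripts extending a leaf $\tau$ contribute at most $\frac12(P(\tau)+P'(\tau))$ to $h^2(P_x,P_{x'})=\sum_zd(z)$. There are three kinds of leaves.

- If $|\tau|=T$, the contribution is exactly $d(\tau)$.
- If $\tau$ is unbalanced, the contribution is at most $5d(\tau)$.
- Otherwise $\tau$ is balanced and $\sigma_\tau(x)\ne\sigma_\tau(x')$. We call it *split*. Its contribution is at most $3m(\tau)$.

Consequently,
$$h^2(P_x,P_{x'})\le10\sum_{\tau\text{ open}}\eta_\tau m(\tau)+3\sum_{\tau\text{ split}}m(\tau).$$

Now average over the sketches. Let $\tau$ be balanced with $|\tau|<T$. The event that all its proper prefixes are open is independent of $\sigma_\tau$. Lemma 3.2(2) therefore gives $\eta_\tau\Pr[\tau\text{ open}]\le700\Pr[\tau\text{ split}]$. Hence
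$$h^2(P_x,P_{x'})\le7003\;\mathbb E\sum_{\tau\text{ split}}m(\tau).$$
At a split leaf, at least one of $\sigma_\tau(x),\sigma_\tau(x')$ is non-blank. The split leaves with $\sigma_\tau(x)\ne\bot$ have expected total $P$-mass at most $\pi(x,x')$. The others have expected total $P'$-mass at most $\pi(x',x)$. □

## B Missing Proofs from Section 4

*Proof of Lemma 4.2.* Fix $\tau$ and $r$. Restrict $C_{\tau,r}$ by the values of the prompt outside $R_1$, and choose a minimum-depth decision tree for each output bit by a fixed rule. Say that $(\tau,r)$ *resolves* $x$ if all $b$ trees have depth at most $\ell$ and, on $x$, they together read at most $ell$ distinct variables of $R$.

In the first case the trees read at most $b\ell$ variables, and each lies in $R$ independently with probability $1/(6b)$. So Theorem 2.2 gives, over uniform $x$ and the choice of $R_1,R$,
$$\Pr[(\tau,r)\text{ does not resolve }x]\le b2^{-\ell}+\binom{b\ell}{\ell}(6b)^{-\ell}\le(b+1)2^{-\ell}.\tag{10}$$

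The actual history is correlated with the prompt, so we transfer (10) using the bound on $I(X;Z)$. Let $\beta_\tau(x,R_1,R)$ be the probability over $r$ that $(\tau,r)$ does not resolve $x$. Let $B$ be the event that $\beta_{Z_{<t}}(X,R_1,R)>2^{-\ell/2}$ for some $t$.

If $Z$ is replaced by an independent copy, then (10) and Markov's inequality bound the probability of $B$ by $T(b+1)2^{-\ell/2}\le2^{-\ell/4}$. The true joint law has divergence $I(X;Z)\le\log n$ from this product law. By (3), $\Pr[B]=O(1/\log^2n)$. Each seed is fresh, so the probability $\varepsilon_1$ that some step of the true run is unresolved satisfies
$$\varepsilon_1\le\Pr[B]+T2^{-\ell/2}=O(1/\log^2n).$$

Now fix $\rho$, and define
$$\tilde p_{\tau,x}(v)=\Pr_r\big[C_{\tau,r}(x)=v\text{ and }(\tau,r)\text{ resolves }x\big].$$
For a fixed $r$ whose trees have depth at most $\ell$, running them in sequence without repeating queries gives one decision tree on $\{0,1\}^R$. The resolved inputs are those that reach a leaf of depth at most $\ell$. Other seeds resolve no input. Hence $x\mapsto\tilde p_{\tau,x}(v)$ is a conical junta. The product $\widetilde P_x(z)=\prod_t\tilde p_{z_{<t},x}(z_t)$ satisfies $\widetilde P\le P$ and $\mathbb E_{\rho,x}\sum_z\widetilde P_x(z)=1-\varepsilon_1$.

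With $x'$ uniform on $\{0,1\}^R$, set
$$\hat p_{\tau,x}(v)=\tilde p_{\tau,x}(v)+2^{-\ell}\,\mathbb E_{x'}\tilde p_{\tau,x'}(v),\qquad\widehat P_x(z)=\prod_t\hat p_{z_{<t},x}(z_t).$$
The maximum of a conical junta is at most $2^\ell$ times its mean. So each factor of $\widehat P$ is either identically zero or has maximum at most $2^{3\ell}$ times its minimum. In both cases it is a nonnegative multiple of a tame conical junta.

Finally, $\widehat P\ge\widetilde P$ and $\sum_z\widehat P_x(z)\le(1+2^{-\ell})^T$. Comparing both $P$ and $\widehat P$ with $\widetilde P$ bounds the expected distance by $2\varepsilon_1+(1+2^{-\ell})^T-1=O(1/\log^2n)$. □

*Proof of Lemma 4.3.* We locate the scale of $g(x)$ by subsampling, as in approximate counting (Stockmeyer, 1983), and expand the logarithm at that scale.

Write $g=\sum_\alpha c_\alpha\mathbf 1_\alpha$ and put $\kappa=100\ell$. For $0\le j\le3\ell$, let $N_j=\sum_\alpha N_{j,\alpha}\mathbf 1_\alpha$, where the $N_{j,\alpha}$ are independent Poisson variables with means $2\kappa c_\alpha/2^j$. Each $N_j$ is a polynomial of degree at most $\ell$, and $N_j(x)$ is Poisson with mean $2\kappa g(x)/2^j$.

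Let $D$ be the polynomial of degree at most $8\kappa$ with $D(i)=\mathbf 1[i<\kappa]$ for $i=0,\dots,8\kappa$. Let $W$ be a Taylor polynomial of $\ln$ at $1$, of degree $O(\ell)$, with error at most $2^{-\ell}$ on $[1/8,1]$. Define
$$A=\sum_{j=0}^{3\ell}\Big(\prod_{j'>j}D(N_{j'})\Big)\big(1-D(N_j)\big)\Big((j+1)\ln2+W(g/2^{j+1})\Big).$$
Its degree is $O(\ell^3)$.

Fix $x$, and let $j^*=\lfloor\log g(x)\rfloor$. The mean of $N_{j^*}(x)$ lies in $[2\kappa,4\kappa)$. By Chernoff bounds, the following all hold except with probability $(6\ell+3)e^{-\kappa/6}\le2^{-\ell}$:

- $N_{j^*}(x)\ge\kappa$;
- $N_j(x)\le8\kappa$ for all $j\ge j^*$;
- $N_j(x)<\kappa$ for all $j\ge j^*+3$.

On this event, let $J$ be the largest index with $N_J(x)\ge\kappa$. Then $j^*\le J\le j^*+2$, so $g(x)/2^{J+1}\in[1/8,1]$. Terms with $j>J$ vanish because $D(N_j(x))=1$. Terms with $j<J$ vanish because $D(N_J(x))=0$. The remaining term is within $2^{-\ell}$ of $\ln g(x)$. □

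**Construction with Hidden Noise.** We first record a simulation. It uses the saturating arithmetic of Li et al. (2024), and gathers bits by attention as in Anonymous (n.d., Theorem B.4).

**Lemma B.1.** *Suppose each bit written at step $t$ is a polynomial-size OR of mutually exclusive conjunctions. Suppose each literal in them is a fresh random bit, the negation of one, or an $\mathsf{AC}^0$ function of the prompt and history. Then a transformer with the random bits added before its last feed-forward layer generates this chain exactly.*

*Proof.* Use fixed-point arithmetic whose largest number is a constant $B_{\max}\ge2$. The position encoding supplies a one-hot position vector and a constant-one coordinate immediately before each coordinate that stores a bit.

One ReLU unit computes a conjunction as follows. Give the pair $(1,a)$ the weights $(-1,1)$ for a literal $a$, and $(0,-1)$ for a literal $\neg a$. After each pair, the rounded running sum is $0$ if all literals so far hold, and at most $-1$ otherwise. This remains true under saturation at $-B_{\max}$. Adding bias $1$ and applying ReLU gives the conjunction. Thus constantly many feed-forward layers evaluate any $\mathsf{AC}^0$ circuit on the bits at one position, writing each gate to a fresh coordinate.

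Use this first to copy the input bits at position $j$ into coordinates reserved for $j$. Then apply one attention layer with all logits equal to $B_{\max}$. The exponentials and their sum all round to $B_{\max}$, so every attention weight is $1$. Each position now holds its entire prefix. All other attention layers have zero output.

Further feed-forward layers compute the $\mathsf{AC}^0$ literals. The last layer computes the conjunctions, each with an extra literal testing the position, and adds them. Each output sum has at most one nonzero term, so it is exact. The $b$ output bits form the next input embedding. For $b=1$, the bit is read out as a binary token. □

*Proof of Theorem 4.1, upper bound.* Split $x$ into $m=\lceil n/b\rceil$ blocks of length $b$, padding the last with zeros. Append zero blocks until their number is a power of two $m'<2m$. Let $w$ be the number of blocks with odd parity.

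In each of the first $4nm'^2$ steps, use the hidden bits to choose a uniform block $J$ and uniform bits $e_1,\dots,e_{b-1}$. With $e_0=e_b=0$, write
$$\big(x_{J,i}\oplus e_{i-1}\oplus e_i\big)_{i=1}^b.$$
This is the standard randomized encoding of parity (see Applebaum et al., 2006). It is uniform among the strings with the same parity as block $J$. Hence the written strings are independent, each is odd with probability $w/m'$, and their law depends on $x$ only through $w$.

By Hoeffding's inequality, rounding $m'$ times the fraction of odd strings recovers $w$, except with probability $2e^{-2n}\le2^{-n}$. A polynomial-size circuit computes this estimate modulo $2$ from the written strings. The remaining steps evaluate that circuit, one gate per step, without using the prompt. The answer is correct whenever the estimate is, since $w\bmod2$ is the parity of $x$.

Every step has the form required by Lemma B.1. For a sampling step, enumerate the value of $J$ and the values of the three bits in the XOR.

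The law of the whole CoT depends on $X$ only through $w$, which is binomial with parameters $m$ and $1/2$. Therefore
$$I(X;Z)\le H(w)\le\tfrac12\log(n/b)+O(1).\qquad\square$$

**Remark B.2** (Cached noise)**.** Suppose instead that a hidden bit $r_t$ is added to the input embedding at step $t$ and retained. The attention layer of Lemma B.1 then makes it available to later steps. Put $z_0=r_0=r_n=0$ and write $z_t=z_{t-1}\oplus r_{t-1}\oplus x_t\oplus r_t$ for $t\le n$. The bits $z_1,\dots,z_{n-1}$ are uniform and independent of $x$, and $z_n$ is the parity. Thus $I(X;Z)=1$.
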